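# On the Cost of Distributed Gaussian Mean Estimation and the Geometry of the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ machines share a blackboard, $\Theta(md)$ bits are necessary and sufficient to estimate a $d$-dimensional Gaussian mean at the minimax rate. We ask what the cost becomes when the machines form a connected graph $G$ and bits are charged on every link they cross. Let $\Lambda(G)$ be the sum, over all radii up to the diameter, of the number of balls of that radius needed to cover $G$. At bounded signal-to-noise ratio per machine, the cost for the worst placement of the samples is $\Theta(d\,\Lambda(G))$ on every graph. The lower bound allows unlimited interaction and arbitrary coding, and the upper bound makes one pass over a spanning tree. For equal sample sizes we determine the cost up to a constant factor and an additive $O(md\log\log m)$, with arbitrarily small slack in the accuracy. The additive term is necessary when $d=1$. In particular, a path needs $\Theta(md\log m)$ bits, and a torus matches the blackboard exactly when its width is $\Omega(\log m)$.

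## 1 Introduction

Communication often limits how well a group of machines can learn from their combined data. For Gaussian mean estimation on a shared blackboard, this limit is well understood [1–5]. If every machine posts its sample mean, the cost is $O(md\log m)$ bits. Garg, Ma and Nguyen [1] removed the logarithm and proved an $\Omega(md)$ lower bound for simultaneous protocols, which was extended to interactive protocols in [3].

As [1] observes, a blackboard lower bound also holds for point-to-point communication. The upper bound need not carry over, because messages may have to be relayed. This leads to the question:

*On which networks can the logarithm be removed, and what replaces it on the others?*

The answer depends on how fast balls grow. Give each machine $v$ the score

$$h(v)=\sum_{r=0}^{\operatorname{diam}G}\frac1{|B(v,r)|},$$

which lies between $1$ and $1+\ln m$. We prove two results about the number of bits per machine and per coordinate needed for the minimax rate.

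1. **Worst placement of the samples.** The cost is the *mean* of $h$, up to a constant factor.
2. **Equal sample sizes.** The cost is a *quantile* of $h$, up to a constant factor and an additive $O(\log\log m)$. A quantile appears because a protocol may ignore a constant fraction of the machines.

**Lower Bound via a Direct Sum over Scales.** The information cost of [1], measured link by link, cannot detect the network. Suppose each machine adds private Gaussian noise to its sample sum, doubling its variance, and exact partial sums are forwarded along a tree. The loss only doubles, and each link reveals $d/2$ bits about the data given the mean. We show instead that a link must pay separately for data at distance about $1,2,4,\dots$ from it.

The closest earlier work concerns the coin problem in data streams. Braverman, Garg and Woodruff [6] proved that computing the majority of $m$ random bits in one pass takes $\Omega(\log m)$ memory, and [7] treats several passes. In network terms, these are paths and cycles with traffic in one direction. We take from [6] the idea of charging one message to data at many distances.

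In information theory, Su and El Gamal [8] gave cut-set bounds for averaging Gaussian sources, and found a logarithmic gap for a restricted class of weighted-sum protocols. Yang, Grover and Kar [9] went beyond cut-set bounds for one-way codes on trees. For discrete functions, topology-dependent bounds have been obtained by combining cuts, generally up to logarithmic factors [10]. Here a logarithmic factor is the whole question.

Arbitrary protocols on arbitrary graphs need two further ingredients. A maximal inequality finds a single set of machines whose data must be visible at all scales. A geometric lemma shows that one family of cuts, the breadth-first layers around the fusion center, can serve all scales.

**Protocols along Trees.** Our first protocol adds rounded sums along a spanning tree adapted to the covering numbers. Our second discards poorly placed machines and forwards only a short window of digits of each average. Randomized rounding on networks [11] and transmission modulo a lattice [12] are known devices. Our contribution is the choice of routes and their analysis.

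## 2 Problem Setup, Notations and Preliminaries

**Network and Data.** The network is a connected graph $G=(V,E)$ with $m$ vertices, diameter $D$ and a fusion center $o\in V$. Machine $v$ holds $n_v\ge0$ independent samples from $\mathcal N(\theta,\sigma^2I_d)$, where $\theta\in[-1,1]^d$. The *placement* $(n_v)$ is public. Put $N=\sum_vn_v$, $p_v=n_v/N$ and $p(S)=\sum_{v\in S}p_v$. The setting of [1] has $n_v=n$ for all $v$.

**Protocols.** A protocol $\Pi$ has an arbitrary finite sequence of time slots, each assigned to a directed link. The *view* of a machine consists of its samples, its private coins, the public coins and the messages it has received. In slot $t$ the sender transmits a binary string $Y_t$ determined by its view. Given the receiver's view, the possible strings form a prefix-free set, which may consist of the empty string alone. Thus links may be idle, but silence carries no free information.

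At the end, $o$ computes $\hat\theta$ from its view. The cost is $\mathrm{CC}(\Pi)=\sup_\theta\mathbb E\sum_t|Y_t|$. We call $\Pi$ *$\alpha$-efficient* if

$$\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\le\frac{d\sigma^2}{\alpha N}.$$

**Geometric Quantities.** Let $B(v,r)$ be the closed ball in the graph metric, and let $\nu(r)$ be the least number of balls of radius $r$ that cover $V$. Define

$$\Lambda(G)=\sum_{r=0}^D\nu(r),\qquad\gamma_p(v)=\sum_{r=0}^D\frac1{p(B(v,r))}.$$

These resemble the entropy and majorizing-measure integrals for Gaussian processes [13]. For equal sample sizes, $\gamma_p=mh$. Lemma 5 shows that $\Lambda(G)=\Theta(\sum_vh(v))$. We write $h_\beta$ for the $\lceil\beta m\rceil$-th smallest value of $h$.

A *scale* is a power of two in $[1,m]$. Information is measured in nats. Constants depend only on the fixed parameters $\alpha,\beta,\varepsilon$.

## 3 Main Results

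### 3.1 Lower bound on an arbitrary network

**Theorem 3.1.** *For $0<\varepsilon<\alpha\le1$ there is $c>0$ with the following property. Take any network, any placement with $\sigma^2\le cN$, and any $\alpha$-efficient protocol $\Pi$. Then there is a set $S$ of machines holding samples, with $p(S)\ge\alpha-\varepsilon$, such that*

$$\mathrm{CC}(\Pi)\ge c\,d\,\max\Big\{|S|-1,\ \sum_{v\in S}p_v\gamma_p(v)-600m\Big\}.$$

**Remark 1.** The theorem applies even when $\sigma^2=cN$, where the answer has only $O(1)$ significant bits per coordinate. The extra cost therefore comes from combining the data, and not from the length of the answer.

### 3.2 Tight bound for the worst placement

Rounding *at random* means rounding without bias to one of the two nearest grid points. Both of our protocols treat each coordinate separately.

> **Protocol 1** (given a spanning tree rooted at $o$ and a step size $\Delta$).
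> 1. Machine $v$ divides the sum of its samples by $\Delta$ and rounds at random to an integer $y_v$.
> 2. It adds the integers received from its children and sends the total $Q_v$ to its parent, in a prefix code of length at most $3+2\log_2(1+|Q_v|)$.
> 3. The center outputs $\Delta Q_o/N$.

**Theorem 3.2.** *Fix $0<\alpha<1$.*

*(a) Every network has a spanning tree on which, for every placement and a suitable $\Delta$, Protocol 1 is $\alpha$-efficient and costs*

$$O\Big(d\,\Lambda(G)+md\log\big(2+\tfrac N{m\sigma^2}\big)\Big).$$

*(b) There is $C$ such that, on every network with $m\ge C$ and for every $N\ge C\max(m,\sigma^2)$, some placement of $N$ samples forces every $\alpha$-efficient protocol to cost $\Omega(d\,\Lambda(G))$.*

Since $\Lambda(G)\ge m$, the two bounds match whenever $N=O(m\sigma^2)$.

### 3.3 Equal sample sizes

**Theorem 3.3.** *Fix $0<\alpha-\varepsilon<\alpha+\varepsilon\le1$. Let $m$ be large, let every machine hold $n$ samples, and let $n/m\le\sigma^2\le cmn$ for a small constant $c$. On every network, the least cost of an $\alpha$-efficient protocol is*

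$$\Omega\big(md\,h_{\alpha-\varepsilon}\big)\qquad\text{and}\qquad O\big(md\,(h_{\alpha+\varepsilon}+\log\log m)\big).$$

This lower bound and Theorem 3.2(a) give the following.

**Corollary 3.1.** *Suppose also that $n\le\sigma^2$ and that $h$ varies over $V$ by at most a constant factor, as on any vertex-transitive graph. Then the least cost is $\Theta(d\,\Lambda(G))$.*

| Network | Bits needed for the minimax rate |
|---|---|
| Path or cycle | $\Theta(md\log m)$ |
| $w\times(m/w)$ torus, $w\le\sqrt m$ | $\Theta\big(md(1+\frac{\log m}{w})\big)$ |
| Square grid, hypercube, expander | $\Theta(md)$ |

### 3.4 The additive term is necessary

**Theorem 3.4.** *Fix $\alpha,\beta\in(0,1)$. There are arbitrarily large trees with $h_\beta\le3$ on which, for $d=1$, equal sample sizes and $\sigma^2\le cmn$, every $\alpha$-efficient protocol costs $\Omega(m\log\log m)$.*

## 4 Proof sketches

Complete proofs are in the appendices.

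### 4.1 Proof sketch of Theorem 3.1

Draw the coordinates of $\theta$ independently with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $\omega_0$ consist of $\theta$ and the public coins. Let $\omega_v$ consist of the private coins of $v$ and its standardized samples $(X-\theta)/\sigma$. These variables are independent. Write $\omega_A=(\omega_v)_{v\in A}$, and let $Z_v\sim\mathcal N(0,n_vI_d)$ be the sum of the standardized samples of $v$.

For $C\subseteq V\setminus\{o\}$, the *outside view* $O_C$ consists of $\omega_0$, $\omega_{V\setminus C}$ and all messages leaving $C$.

Put $f(v)=\operatorname{dist}(o,v)$. For a scale $r$ and an integer $a\ge1$, a *cell of thickness $r$* is a connected component of the slab $\{a\le f<a+r\}$. Cells of different slabs are counted separately. For $r\ge4$, the *core* of a cell consists of its vertices with $a+r/4\le f<a+3r/4$.

**Lemma 1 (direct sum over scales).** *Summing over all cells of thickness at least 4,*

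$$\sum_C\ \sum_{v\in\operatorname{core}(C)}I(Z_v;O_C)\le2\,\mathrm{CC}(\Pi).$$

**Lemma 2.** *Under the hypotheses of Theorem 3.1, there are a constant $c_0>0$ and a set $S$ of machines holding samples, with $p(S)\ge\alpha-\varepsilon$, as follows. For each $v\in S\setminus\{o\}$, the inequality*

$$I(Z_v;O_C)\ge c_0\,d\,p_v/p(C)\tag{1}$$

*holds for $C=\{v\}$. For each scale $4\le r\le f(v)$, it also holds for at least $r/4$ cells of thickness $r$ with $v$ in their core.*

Let $\Sigma(v,r)$ be the component of $v$ in $\{|f-f(v)|\le r\}$. It contains every cell of thickness $r$ through $v$. It can be far larger than a ball, but the total loss from this is small.

**Lemma 3.** *For every set $S$ of machines holding samples, with $r$ ranging over scales,*

$$\sum_{v\in S}p_v\gamma_p(v)\le600m+100\sum_{v\in S}\ \sum_{4\le r\le f(v)}\frac{r\,p_v}{p(\Sigma(v,r))}.$$

Lemmas 1 and 2 bound the last double sum by $O(\mathrm{CC}(\Pi)/d)$.

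### 4.2 Proof sketch of Theorems 3.2 and 3.3

We split $G$ greedily into shortest paths. In Protocol 1, a vertex on a path of length $\delta$ is charged $O(1+\log\delta)$ bits, and the charges sum to $O(\Lambda(G))$. A fixed-point argument gives a hard placement, in which almost all samples sit where $\gamma_p$ is largest. For equal sample sizes we keep only the machines with small $h$. A vertex at distance $g$ from them is then charged about $\log(\delta/g)+\log\log m$ bits.

### 4.3 Proof sketch of Theorem 3.4

We use a binary tree whose $\Theta(\log m)$ levels have equal total length. At most levels an efficient protocol can lose almost nothing. There, a link must nearly determine the posterior mean and variance computed from the links below it. This pair cannot concentrate near one point, so the link needs many different transcripts.

## 5 Conclusion

Covering numbers determine the worst-case cost of Gaussian mean estimation on every network, and interaction saves at most a constant factor. We have not determined the optimal dependence on $N/(m\sigma^2)$ when that ratio is large. We have also proved Theorem 3.4 only in one dimension.

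**Conjecture 1.** *On the trees of Theorem 3.4, the cost is $\Omega(md\log\log m)$ for every $d$.*

## A Geometry of Connected Graphs

We use the greedy Steiner tree [14] in farthest-first order. Start from $\{o\}$. Repeatedly choose a vertex farthest from the current tree, and add a shortest path from it to the tree. The paths have lengths $\delta_1\ge\delta_2\ge\cdots$, with $\sum_i\delta_i=m-1$ and $D\le2\delta_1$.

The *foot* of a path is its end in the earlier tree, and the path *owns* its other vertices. For $x\ne o$, let $\delta(x)$ be the length of its owner. Let $\rho(x)$ be its distance to the foot, which is also its distance to the whole earlier tree. Let $T_r$ be the tree formed by $o$ and the paths longer than $r$. Say it has $k_r$ paths and $e_r$ edges. The construction gives three facts.

- **(T1)** Every vertex is within distance $r$ of $T_r$.
- **(T2)** Vertices $x,y$ with different owners satisfy $\operatorname{dist}(x,y)\ge\min(\rho(x),\rho(y))$. Hence a ball of radius $r$ contains at most $2r+1$ vertices with $\rho>2r$.
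- **(T3)** Summing over scales, $\sum_rrk_r\le2\sum_i\delta_i\le2m$.

The next proof follows the principle, familiar from [15], that a connected set is nearly straight at most places and scales.

**Proof of Lemma 3.** Let $1\le r<\delta_1$. Call $v$ *straight* at scale $r$ if it is more than $50r$ away from the feet of all paths in $T_r$. Since $o$ is such a foot, a straight vertex has $f(v)>50r$. We claim that it also has $\Sigma(v,r)\subseteq B(v,22r)$.

Choose $x\in T_r$ within $r$ of $v$, and let $P$ be its owner. Every vertex of $T_r\cap B(v,24r)$ has $\rho>26r$ and is within $25r$ of $x$. By (T2) it lies on $P$. By (T1), each $y\in B(v,23r)$ therefore has a point $\varphi(y)\in P$ within distance $r$. Take $\varphi(v)=x$.

Suppose the claim fails. Then a walk inside $\Sigma(v,r)\cap B(v,22r)$ leads from $v$ to some $y$ at distance $22r$. The segment $P'$ of $P$ between $x$ and $\varphi(y)$ has length at least $20r$. Since $P$ is a shortest path, consecutive vertices of the walk have images at most $3r$ apart along $P$. So every point of $P'$ is within $5r/2$ of the walk, and $f$ varies by at most $7r$ on $P'$.

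Let $z\in P'$ be at distance $10r$ from $x$. Take $9r$ steps from $z$ along a shortest path to $o$, reaching $z'\in B(v,20r)$. Then $\varphi(z')$ is within $10r$ of $z$, so it lies on $P'$. But $f(\varphi(z'))\le f(z)-8r$, a contradiction. This proves the claim.

Now split the radii in $\sum_{v\in S}p_v\gamma_p(v)$. Radii below $400$ contribute at most $400m$. The others fall into intervals $[100r,200r)$, for scales $r\ge4$ with $100r\le D$, and hence $r<\delta_1$. Such an interval contributes at most

$$100r\sum_{v\in S}\frac{p_v}{p(B(v,100r))}.$$

The straight vertices give at most the corresponding terms in the lemma. Every other vertex lies in one of $k_r$ balls of radius $50r$, and the fractions over any one such ball sum to at most $1$. By (T3), these vertices contribute at most $200m$ over all scales. ∎

For nonempty $S\subseteq V$, put $g(x)=\max(1,\operatorname{dist}(x,S))$ and

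$$L(S)=\sum_{x\ne o}\max\Big(0,\log_2\frac{\delta(x)}{g(x)}\Big),\qquad L=L(V).$$

**Lemma 4.** *(a) If $p_v\ge1/M$ for all $v$, then $L=O\big(\sum_vp_v\gamma_p(v)+M\big)$.*

*(b) For $m\ge4$, $L(S)=O\big(m\max_{v\in S}h(v)+m\log\log m\big)$.*

*Proof.* In (a) take $S=V$. In (b) take $p$ uniform and $M=m$. Let $s(u)$ be a point of $S$ nearest to $u$, and put $t=\sum_up_u\gamma_p(s(u))$.

Call a pair $(x,r)$, with $r$ a scale, *active* if $g(x)\le r<\rho(x)/2$. Let $A$ be the number of active pairs. Each $x$ has at least $\log_2(\rho(x)/g(x))-2$ active scales. Also $\sum_x\log_2(\delta(x)/\rho(x))\le2m$, because $\delta^\delta/\delta!\le e^\delta$. Hence $L(S)\le A+4m$.

Call an active pair *doubling* if $p(B(x,4r))\le2^{10}p(B(x,r))$. For $u\in B(x,r)$ we have $B(s(u),r)\subseteq B(x,4r)$, so a doubling pair satisfies

$$1\le2^{10}\sum_{u\in B(x,r)}\frac{p_u}{p(B(s(u),r))}.$$

By (T2), each $u$ occurs for at most $3r$ choices of $x$. For any vertex $y$, the sum of $r/p(B(y,r))$ over scales $r\le D$ is at most $2\gamma_p(y)$. So there are $O(t)$ doubling pairs.

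Now fix $x$ with $q\ge1$ active scales. They are consecutive, running from $r_-$ to $r_+$. Put $w(x)=Mp(B(x,r_+))/r_+\ge1$, and put $w(x)=1$ if $x$ has no active scale. Since $p(B(x,r_-))\ge r_-/M$, telescoping over all but the top two active scales gives

$$\sum_r\log_2\frac{p(B(x,4r))}{p(B(x,r))}\le2\big(q+\log_2w(x)\big).$$

Thus at most $2+(q+\log_2w(x))/5$ of the active scales of $x$ are not doubling. Summing over $x$,

$$A\le O(t)+2m+\tfrac15A+\tfrac15\sum_x\log_2w(x).\tag{2}$$

By (T2), the values $w(x)$ over all $x$ with a given $r_+$ sum to at most $3M$.

In case (b), this gives $\sum_xw(x)=O(m\log m)$. By Jensen's inequality the last sum in (2) is $O(m\log\log m)$.

In case (a), $r_-=1$, so $\log_2w(x)\le q+w(x)/r_+$. The last sum in (2) is then at most $A+6M$, and $A=O(t+M)$. ∎

**Lemma 5.** *The quantities $\Lambda(G)$, $L+m$ and $\sum_vh(v)$ agree up to absolute constant factors.*

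*Proof.* Covering $V$ by balls of radius $\lfloor r/2\rfloor$ shows that $\sum_v1/|B(v,r)|\le\nu(\lfloor r/2\rfloor)$. Hence $\sum_vh(v)\le2\Lambda(G)$.

By (T1), $\nu(2r)\le1+2e_r/r$. Summing over scales,

$$\Lambda(G)\le2m+\sum_{2r\le D}2r\,\nu(2r)\le4m+4\sum_re_r\le8m+4L.$$

Finally, Lemma 4(a) with uniform $p$ gives $L+m=O(\sum_vh(v))$. ∎

## B Lower Bound via a Direct Sum over Scales: Proof of Theorem 3.1

Facts (F1)–(F4) are stated in Appendix F. Let $O_C^t$ be the outside view just before slot $t$. By induction on $t$, it determines the current view of every machine outside $C$. In particular, it determines $O^t_{C'}$ whenever $C\subseteq C'$.

**Proof of Lemma 1.** Let $C$ be a cell with core $A$. The initial outside view is independent of $\omega_A$. By (F1) and the chain rule,

$$\sum_{v\in A}I(Z_v;O_C)\le I(\omega_A;O_C)=\sum_{t:\ Y_t\text{ leaves }C}I(\omega_A;Y_t\mid O_C^t).$$

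Fix a slot $t$, with sender $u$ and receiver $w$. Cells are connected components, so $Y_t$ leaves a cell only if $w$ is outside the slab. Then $u$ lies in the extreme layer of the slab on the side of $w$. Hence $Y_t$ leaves at most one cell $C_r$ of each thickness $r$. These cells exist for an initial range of scales and increase with $r$.

The core $A_r$ of $C_r$ is disjoint from $C_{r/4}$. So $O^t_{C_{r/4}}$ determines both $O^t_{C_r}$ and $\omega_{A_r}$, and

$$I(\omega_{A_r};Y_t\mid O^t_{C_r})\le H(Y_t\mid O^t_{C_r})-H(Y_t\mid O^t_{C_{r/4}}).$$

The sum over $r\ge4$ splits into two telescoping sums. Each is at most $\mathbb E|Y_t|$ by (F3), because every outside view here determines the view of $w$. Summing over $t$ proves the lemma. ∎

**Proof of Lemma 2.** Put $\eta=\varepsilon/8$ and $F=(\hat\theta-\theta)/\sigma$. We work in the Hilbert space of square-integrable random vectors, where $\|F\|_2^2\le d/(\alpha N)$. For $p_v>0$, define $b_v$ by $\mathbb E\langle Z_v,F\rangle=d\,p_vb_v$.

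*Step 1: many machines influence the output.* Let $\zeta$ be the gradient of the log prior density at $\theta$. Then $\mathbb E\|\zeta\|^2=\pi^2d$. The prior vanishes on the boundary of the cube, so integration by parts in $\theta$, as in [16], gives

$$\mathbb E\Big\langle\hat\theta-\theta,\ \sigma^{-1}\sum_vZ_v+\zeta\Big\rangle=d.$$

Choose $c$ so that $\pi\sigma/\sqrt{\alpha N}\le\eta$. Apply Cauchy–Schwarz to the term containing $\zeta$, and Bessel's inequality to the orthogonal vectors $Z_v$. This gives

$$\sum_vp_vb_v\ge1-\eta,\qquad\sum_vp_vb_v^2\le1/\alpha.\tag{3}$$

Let $S_0=\{v:b_v\ge\eta\}$. Then $1-2\eta\le\sqrt{p(S_0)/\alpha}$, so $p(S_0)\ge\alpha-4\eta$.

*Step 2: disjoint sets contribute orthogonally.* For $v\in C$ put $\mu_v^C=\mathbb E[Z_v\mid O_C]$. Let $\mathcal E(C)$ be the squared norm of the projection of $F$ onto the span of $\{\mu_v^C:v\in C\}$.

Take disjoint sets $C,C'$, with $v\in C$ and $v'\in C'$. Condition on $\omega_0$ and on the messages between $C$, $C'$ and the remaining machines. By (F4), $Z_v$ and $Z_{v'}$ are then independent, with means $\mu_v^C$ and $\mu_{v'}^{C'}$. Therefore $\mathbb E\langle\mu_v^C,\mu_{v'}^{C'}\rangle=\mathbb E\langle Z_v,Z_{v'}\rangle=0$. A similar orthogonality underlies the blackboard bounds of [5]. For every family of disjoint sets we obtain

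$$\sum_C\mathcal E(C)\le\frac d{\alpha N}.\tag{4}$$

Call $C$ *noisy* if $\mathcal E(C)>p(C)\,d/(\eta\alpha N)$. Since $F$ is a function of $O_C$,

$$d\,p_vb_v=\mathbb E\langle\mu_v^C,F\rangle\le\|\mu_v^C\|_2\sqrt{\mathcal E(C)}.$$

If $v\in S_0\cap C$ and $C$ is not noisy, then (F2) gives (1) with $c_0=\eta^3\alpha/2$.

*Step 3: a maximal inequality.* Choose an integer $\xi$ uniformly modulo the largest scale. Form the family of all cells whose slab has $a\equiv\xi\pmod r$, together with all singletons other than $\{o\}$. Any two members are nested or disjoint. The maximal noisy members are therefore disjoint, and by (4) their union has mass at most $\eta$.

Let $S$ consist of the vertices of $S_0$ that lie in this union with probability at most $1/4$. By Markov's inequality, $p(S)\ge\alpha-8\eta$.

Let $v\in S\setminus\{o\}$. Its singleton belongs to every family, so it is not noisy. For a scale $4\le r\le f(v)$, there are $r$ cells of thickness $r$ through $v$, and $\xi$ selects one uniformly. Half have $v$ in their core, and at most a quarter are noisy. ∎

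**Proof of Theorem 3.1.** By Lemmas 1 and 2,

$$2\,\mathrm{CC}(\Pi)\ge\frac{c_0d}4\sum_{v\in S}\ \sum_{4\le r\le f(v)}\frac{r\,p_v}{p(\Sigma(v,r))}.$$

Lemma 3 now gives the second term of the maximum. For the first, the chain rule and (F3) bound $I(Z_v;O_{\{v\}})$ by the expected number of bits sent by $v$. By (1), this is at least $c_0d$ for each $v\in S\setminus\{o\}$. ∎

## C Worst Placement: Proof of Theorem 3.2

**Part (a).** Let $r_0=0$ and $r_j=2^{2^j}$ for $j\ge1$. Let $J$ be least with $r_J\ge\delta_1$, and put $U_J=\{o\}$.

For $j=J-1,\dots,0$, form $U_j$ as follows. Start with $U_{j+1}\cup T_{r_j}$. Follow an Euler tour of $T_{r_j}$ from $o$, and after every $r_{j+1}$ steps add a shortest path to $T_{r_{j+1}}$. By (T1), each added path has length at most $r_{j+1}$. So the layer $U_j\setminus U_{j+1}$ has at most $3e_{r_j}$ vertices. Each of them is within $2r_{j+1}$ of $U_{j+1}$ in the subgraph induced by $U_j$.

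Give each vertex of the layer a parent that is one step closer to $U_{j+1}$ in this subgraph. Since $U_0=V$, this defines a spanning tree. Every route to $o$ has at most $2r_{j+1}$ vertices in layer $j$.

Put $\eta=\min(1,1/\alpha-1)$ and $\Delta=\sigma\sqrt{\eta N/m}$. Each coordinate of the output is unbiased, with variance at most $\sigma^2/N+m\Delta^2/N^2\le\sigma^2/(\alpha N)$. Moreover,

$$\sum_v\mathbb E|y_v|\le\sum_v\frac{n_v+\sigma\sqrt{n_v}}\Delta\le m\kappa,\qquad\text{where }\kappa=\eta^{-1/2}\Big(1+\sqrt{\tfrac N{m\sigma^2}}\Big).$$

The values $\mathbb E|Q_v|$ in layer $j$ therefore sum to at most $2r_{j+1}m\kappa$. In that layer use

$$\log_2(1+|Q_v|)\le\log_2(\kappa r_{j+1}^2)+\frac{2|Q_v|}{\kappa r_{j+1}^2}.$$

The cost per coordinate is $O(m+m\log\kappa+\sum_j2^je_{r_j})$. Since $\sum_j2^je_{r_j}\le m+2L$, Lemma 5 completes the proof.

**Part (b).** Put $\beta=\alpha/8$. For a probability vector $q$ on $V$, let $p_v^q=\beta/m+(1-\beta)q_v$. Map $q$ to the set of probability vectors supported on the maximizers of $\gamma_{p^q}$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $q$.

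Let $t$ be the maximum of $\gamma_{p^q}$, and let $U$ be the set of maximizers. Then $p^q(V\setminus U)\le\beta$, and Lemma 4(a) gives $L=O(t+m)$.

For $N\ge m/\beta$, round the numbers $Np^q_v\ge1$ up or down to integers $n_v$ with sum $N$. This placement has $p\le2p^q$. Hence $\gamma_p\ge t/2$ on $U$, and $p(V\setminus U)\le\alpha/4$. Theorem 3.1 with $\varepsilon=\alpha/2$ gives $p(S\cap U)\ge\alpha/4$, and so

$$\mathrm{CC}(\Pi)\ge cd\,(\alpha t/8-600m).$$

If $L/m$ exceeds a large constant, this is $\Omega(d\,\Lambda(G))$ by Lemma 5.

Otherwise $\Lambda(G)=O(m)$, and we spread the samples as evenly as possible. Then $p_v\le2/m$, so the set in Theorem 3.1 has $|S|\ge\alpha m/4$. The cost is $\Omega(md)$. ∎

## D Equal Sample Sizes: Proof of Theorem 3.3

**Lower bound.** Apply Theorem 3.1 with $\varepsilon/2$. At least $\varepsilon m/2$ members of $S$ have $h\ge h_{\alpha-\varepsilon}$. The first term of the maximum gives the bound when $h_{\alpha-\varepsilon}\le2400/\varepsilon$, and the second gives it otherwise.

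**Upper bound.** Let $S$ be the $\lceil(\alpha+\varepsilon)m\rceil$ machines with smallest $h$. Put $s=\sigma/\sqrt n$. Let $K$ be the least power of four with $K\ge(\log_2m)^2$, and let $J$ be least with $K^{J+2}\ge m$. Put $\lambda_j=sK^{1-j/2}$, so that $\lambda_j/\lambda_{j+1}$ is an integer.

A *token* of level $j$ represents $K^j$ machines and is stored at a machine of $S$. Its *value* is a multiple of $\lambda_j/K^3$. At level $0$, the value is one machine's sample mean, rounded at random. At level $j+1$, it is the average of $K$ values of level $j$, rounded at random. Only the residue of the value modulo $\lambda_j$ is stored.

Suppose that at most $K^2$ values of level $j$ all differ from $\theta$ by less than $\lambda_j/4$. Their residues then determine their differences. A message visiting the tokens in turn can carry the first residue and the running sum of differences from the first value. This takes $O(\log K)$ bits and yields the average modulo $\lambda_j$, which suffices to form a token of the next level.

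> **Protocol 2.** Start with one token at each machine of $S$. For $j=0,\dots,J-1$, with $r=\lfloor K^{j-1}\rfloor$:
> 1. Move each token to a nearest vertex of $T_r$.
> 2. Order the tokens along an Euler tour of $T_r$ and split them into consecutive groups of $K$. Discard any incomplete group and every group spanning more than $K^{j+2}$ steps.
> 3. Average each remaining group along the tour. Return the new token to the place where its last member started.
>
> Average the at most $K^2$ final tokens along an Euler tour of $T_0$ ending at $o$.
>
> Separately, the $\lceil m/K\rceil$ machines nearest to $o$ round their sample means at random to multiples of $s$ and add them along a breadth-first tree. Their average is a pilot estimate.
>
> The center takes the representative of the final residue nearest to the pilot, and clips it to $[-1,1]$.

*Loss.* A tour has fewer than $2m$ steps. In each stage the long groups therefore represent at most $2m/K$ machines, and the incomplete group at most $K^J<m/K$. Since $J=o(K)$, at least $(\alpha+\varepsilon/2)m$ machines survive.

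Consider a value, or the final average, that represents $k$ machines. Its rounding errors are bounded martingale differences. At each level, their weighted squared ranges sum to $s^2K^{-4}/k$. By Hoeffding's lemma, its error is centered and sub-Gaussian with variance proxy $(1+o(1))s^2/k$. So a value of level $j$ errs by $\lambda_j/4$ or more with probability at most $2e^{-K^2/64}$.

The pilot has variance proxy at most $2s^2K/m$, and $\lambda_J>sK\sqrt{K/m}$. It obeys the same bound with $\lambda_J$. Outside an event of probability $o(m^{-2})$, the center therefore recovers the final average exactly. Since $s^2\ge1/m$, the loss per coordinate is at most $s^2/(\alpha m)$ for large $m$.

*Cost.* The pilot costs $O((m/K)\log m)$ bits. By (T1), moving tokens to and from $T_r$ takes at most $2m/K$ hops per stage. The last tour takes $O(m)$ hops.

The tree edge from $x$ toward its foot is used at most twice by the tour of stage $j$. It is used only if $K^{j-1}<\delta(x)$ and $g(x)\le K^{j+3}$. This happens in at most $5+\max(0,\log_K(\delta(x)/g(x)))$ stages.

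In all there are $O(m+L(S)/\log K)$ hops of $O(\log K)$ bits each. Lemma 4(b) gives the stated cost. ∎

## E The Additive Term: Proof of Theorem 3.4

**The network.** Take a complete binary tree of height $\ell$, rooted at $o$. Replace the edge above each node of height $k$ by a path of $2^k$ links. Attach $W\ell$ pendant machines to each leaf, where $W\ge\max(32/\alpha,\,2/(1-\beta))$ is a fixed integer. Then $m=\Theta(\ell2^\ell)$, and all but a $2/W$ fraction of the machines are pendant. A pendant machine $v$ has $|B(v,2^{k+1})|\ge W\ell2^k$ for $k\le\ell$, so $h(v)\le3$.

For a node $v$ of height $k<\ell$, choose the link of least expected traffic on the path above it. Let $Y_{(v)}$ be the transcript of that link. By (F4), given $\omega_0$ and the earlier messages on the link, the next one is independent of the receiver's view. So (F3) bounds $H(Y_{(v)}\mid\omega_0)$ by the expected traffic.

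Each height has $2^\ell$ links. It therefore suffices to show that $H(Y_{(v)}\mid\omega_0)$ averages $\Omega(\log\ell)$ at half of the heights.

**Most heights lose little.** Let $\xi_v$ be the sum of $Z_u$ over the pendant machines below $v$, normalized to variance one. Put $\mathcal Y_v=(\omega_0,Y_{(v)})$ and $V_v=\operatorname{Var}(\xi_v\mid\mathcal Y_v)$.

By (3) with $\eta=1/4$ and Cauchy–Schwarz, the pendant machines contribute at least $1/2$ to $\sum_up_ub_u$. For nodes of one height, the variables $\mathbb E[\xi_v\mid\mathcal Y_v]$ are orthogonal, as in Step 2 of Lemma 2. Pairing their sum with $F$ gives $1/4\le(1-\mathbb EV_v)/\alpha$, where $v$ is a uniformly random node of that height. By Markov's inequality,

$$\Pr[V_v\le1-\alpha/8]\ge\alpha/8.\tag{5}$$

Put $w=\lceil\log_2\ell\rceil$. For $v$ of height $k\ge w$, let $u$ range over its $2^w$ descendants of height $k-w$, and set

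$$M=2^{-w/2}\sum_u\mathbb E[\xi_u\mid\mathcal Y_u],\qquad\bar V=2^{-w}\sum_uV_u.$$

By (F4), these are the mean and variance of $\xi_v$ given $\mathcal Y_v$ and all the $\mathcal Y_u$. The law of total variance gives

$$V_v-\big(\mathbb E[\sqrt{\bar V}\mid\mathcal Y_v]\big)^2=\operatorname{Var}(M\mid\mathcal Y_v)+\operatorname{Var}(\sqrt{\bar V}\mid\mathcal Y_v).\tag{6}$$

In particular, $\Gamma_v=\sqrt{V_v}-\mathbb E[\sqrt{\bar V}\mid\mathcal Y_v]$ is nonnegative.

Let $\psi_k\in[0,1]$ be the mean of $\sqrt{V_v}$ at height $k$. By concavity, the mean of $\Gamma_v$ is at most $\psi_k-\psi_{k-w}$. These differences sum to at most $w$, so they are at most $\ell^{-1/2}$ at all but $o(\ell)$ heights.

At such a height, (5) and Markov's inequality show that the following holds with probability at least $\alpha/16$: $V_v\le1-\alpha/8$, and the right side of (6) is at most $2\ell^{-1/3}$. Call these values of $\mathcal Y_v$ *sharp*.

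**Anti-concentration.** Fix $v$ and $\omega_0$. We claim that for all real $a$, all $b\le1-\alpha/8$ and all $\tau\in(0,1)$,

$$\Pr\big[\,|M-a|\le\sqrt\tau,\ |\bar V-b|\le\tau\,\big]=O\big(\sqrt\tau+\tau^{-2}2^{-w/2}\big).\tag{7}$$

Reveal the messages on the links of the nodes $u$ in time order. This defines a process $(M_t,\bar V_t)$ running from $(0,1)$ to $(M,\bar V)$. Both $M_t$ and $M_t^2+\bar V_t$ are martingales. Given the past, the increment $\Delta\bar V$ therefore has the same mean as $-(\Delta M)^2$.

Let $m_u$ and $V_u$ now denote the running conditional mean and variance of $\xi_u$. Burkholder's inequality [17] states that for $q>1$, a martingale $X$ with final value $X_*$ has $\mathbb E(\sum_t(\Delta X)^2)^{q/2}\le C_q\mathbb E|X_*|^q$. It gives $\mathbb E\sum_t|\Delta m_u|^3=O(1)$.

Next, $V_u+m_u^2$ is a martingale bounded in $L^2$, and $|\Delta(m_u^2)|\le2|\Delta m_u|\max_t|m_u|$. Burkholder's and Doob's inequalities in $L^4$ then give $\mathbb E\sum_t(\Delta V_u)^2=O(1)$.

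By (F4), each message changes the conditional law of at most one $\xi_u$. Since $\mathbb E\sum_t(\Delta M)^2\le1$, we obtain

$$\mathbb E\sum_t\Big(|\Delta M|^3+|\Delta M||\Delta\bar V|+(\Delta\bar V)^2\Big)=O(2^{-w/2}).\tag{8}$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ below $-2$ and to $1$ above $-1$. Define

$$\Psi_0(x,y)=\frac{\chi(y)}{\sqrt{y+3}}\,e^{-x^2/(2(y+3))},\qquad\Psi(x,y)=\Psi_0\Big(\frac{x-a}{\sqrt\tau},\frac{y-b}\tau\Big),$$

with $\Psi_0=0$ for $y\le-2$. Then $\Psi_y\ge\frac12\Psi_{xx}$, and $\Psi_{xxx},\Psi_{xy},\Psi_{yy}$ are all $O(\tau^{-2})$.

Expand each increment of $\Psi(M_t,\bar V_t)$ by Taylor's theorem. The main part $\Psi_x\Delta M+\Psi_y\Delta\bar V+\frac12\Psi_{xx}(\Delta M)^2$ has nonpositive mean, and (8) controls the remainders. Hence

$$\mathbb E\Psi(M,\bar V)\le\Psi(0,1)+O(\tau^{-2}2^{-w/2}).$$

Here $\Psi(0,1)\le\sqrt{8\tau/\alpha}$. The function $\Psi$ is nonnegative, and at least a positive constant on the event in (7). This proves the claim.

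**Conclusion.** Take $\tau=\ell^{-1/10}$. For a sharp value of $\mathcal Y_v$, let $a$ and $\sqrt b$ be the conditional means of $M$ and $\sqrt{\bar V}$. By (6), $b\le V_v\le1-\alpha/8$. By Chebyshev's inequality, the event in (7) has conditional probability at least $1/2$ when $\ell$ is large.

Each sharp transcript therefore has probability $O(\ell^{-1/20})$ given $\omega_0$. Sharp transcripts have total probability at least $\alpha/16$, so the average entropy is $\Omega(\log\ell)$. The cost is $\Omega(2^\ell\ell\log\ell)=\Omega(m\log\log m)$. ∎

## F Information Theory Inequalities

**(F1)** *If $X_1,\dots,X_k$ are independent, then $\sum_iI(X_i;O)\le I(X_1,\dots,X_k;O)$.* This follows from the chain rule. It is also the inequality behind the direct-sum theorem of [1].

**(F2)** *If $Z\sim\mathcal N(0,nI_d)$, then $I(Z;O)\ge\mathbb E\|\mathbb E[Z\mid O]\|^2/(2n)$.* Apply the Donsker–Varadhan inequality to the function $z\mapsto\langle\mu,z\rangle/n$. It shows that a law with mean $\mu$ has divergence at least $\|\mu\|^2/(2n)$ from the law of $Z$. Now average over $O$.

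**(F3)** *If $O$ determines the receiver's view before slot $t$, then $H(Y_t\mid O)\le\mathbb E|Y_t|$.* This is the source coding bound for prefix codes.

**(F4)** *Partition $V$ into parts and fix a time. Condition on $\omega_0$ and the messages exchanged so far between different parts. Then the variables $\omega_C$ of the different parts are independent. The conditional law of $\omega_C$ depends only on $\omega_0$ and the messages entering or leaving $C$, and it equals the law of $\omega_C$ given the outside view at that time.*

*Proof.* Fix $\omega_0$. The messages take prescribed values exactly when each part, given its prescribed incoming messages, produces its prescribed outgoing ones. This is a product event in independent variables, which proves the first two assertions. The outside view is equivalent to the conditioning variables together with $\omega_{V\setminus C}$, which proves the last. ∎
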